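# Counting Binary Contingency Tables by Halving Row Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Bezáková, Bhatnagar and Vigoda showed how to approximately count the subgraphs with prescribed degrees of any bipartite graph on $n+m$ vertices. We give a short, self-contained proof of their theorem. For relative error $\varepsilon$ and failure probability $\eta$, our algorithm uses $O((nm)^2D^3\log^4(nm/\varepsilon)\,\varepsilon^{-2}\log(1/\eta))$ arithmetic operations, where $D$ is the number of edges in the subgraphs. This is slightly less than their bound. The algorithm enforces the column sums, penalizes rows that exceed their sums, and halves the weight of any row that does so too often. One sum-of-squares inequality shows both that the resulting distributions can be sampled and that the halving stops. The method builds on recent work of Chen and Liu and of Chen, Guo, Vigoda and Yang. It needs no alternating paths, canonical flows or hole weights.

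## 1 Introduction

A binary contingency table is a $0/1$ matrix with prescribed row and column sums. Such tables serve as a null model in statistics, where one wants to count them or draw one at random.

We consider the version in which some entries may be forced to be zero. The input is a bipartite graph $G=(U\cup V,E)$ with $|U|=n$ and $|V|=m$, and non-negative integers $r(u)$ for $u\in U$ and $c(v)$ for $v\in V$. The task is to count the subgraphs of $G$ with these degrees. Let $D=\sum_u r(u)$, and let $d_{\max}$ be the largest prescribed degree.

Bezáková, Bhatnagar and Vigoda [3] gave a randomized approximation scheme with running time
$$O\big((nm)^2D^3d_{\max}\log^5(nm/\varepsilon)\,\varepsilon^{-2}\log(1/\eta)\big).$$
Like the permanent algorithm of Jerrum, Sinclair and Vigoda [10], it learns a weight for each pair of deficient vertices by simulated annealing. The initial weights come from a theorem on alternating paths in a particular greedy graph. The mixing time is bounded by a multicommodity flow with many cases, and a second round of annealing passes from the complete bipartite graph to $G$.

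Other approaches are now available. When $G$ is complete, the swap chain mixes rapidly for all margins [9]. There is a polynomial-time scheme for integer tables with bounds on the cells [11]. The two papers closest to ours are the following.

- Chen and Liu [7] approximately count the common bases of two matroids, which includes our problem. They soften the constraint, prove a Poincaré inequality for all external fields by a Bochner-type argument, and find good fields by stochastic gradient descent. We follow this plan. Their stated running time, $\widetilde O(|E|^{13}\varepsilon^{-2})$ in our setting, does not give the bound of [3].

- Chen, Guo, Vigoda and Yang [6] approximate the permanent of a $k\times k$ matrix in time $\widetilde O(k^3\varepsilon^{-2})$. With Tutte's reduction [12], this gives time $\widetilde O((nm)^3\varepsilon^{-2})$ for our problem, which is faster than our algorithm but rests on a long proof. One ingredient is a chain on assignments that penalizes conflicts, with a spectral gap obtained from a Bochner identity. Our chain extends theirs to column sums larger than one. Their fields come from hole weights, which they learn with a second chain analyzed by flows.

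Our aim is a proof that is short and still reaches the running time of [3]. We use one chain, with one penalty and one field per row. The main observation concerns a non-negative term in the Bochner inequality that is not needed for the spectral gap. Keeping this term shows that a row cannot often be above its target and also often be below it, with a bound independent of the degrees. The fields can therefore be found by a simple rule: if a row is too often above its target, halve its weight. This rule replaces both gradient descent and the learning of hole weights. We also need no theory of log-concave polynomials, no warm starts, and no initial feasible solution.

**Theorem 1.** *There is a randomized algorithm with the following guarantee. Given any bipartite graph $G$ on $n+m$ vertices, any prescribed degrees with $D\ge1$, and any $0<\varepsilon,\eta<1$, it outputs a number that, with probability at least $1-\eta$, is within a factor $1\pm\varepsilon$ of the number of subgraphs of $G$ with those degrees. Its running time is*
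$$O\big((nm)^2D^3\log^4(nm/\varepsilon)\,\varepsilon^{-2}\log(1/\eta)\big).$$

Arithmetic operations and random choices have unit cost, and logarithms in running times are taken to be at least $1$. Theorem 1 implies the main theorem of [3], with a factor $d_{\max}\log(nm/\varepsilon)$ to spare. Apart from standard tail bounds, the only result we quote is the usual bound on mixing time in terms of the spectral gap.

Section 2 defines the weights and states two lemmas that drive the algorithm. Section 3 proves the inequality behind both, and Sections 4 and 5 deduce them. Section 6 gives the estimator, and Section 7 adds up the running time.

## 2 Preliminaries

### 2.1 Definitions

By symmetry, assume $n\le m$. We call the vertices of $U$ *rows* and those of $V$ *columns*. The answer is zero unless $\sum_v c(v)=D$ and $c(v)\le\deg_G(v)$ for every $v$, and the case $n=1$ is trivial. So we assume these conditions and $n\ge2$. In particular $D\le nm$. We discard the columns with $c(v)=0$, which leaves at most $D$ columns.

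**Definition 2.** A *table* is a set $H\subseteq E$ with exactly $c(v)$ edges in each column $v$. Let $\Omega$ be the set of tables. For any $S\subseteq E$ and any row $u$, let
$$\xi_u(S)=\deg_S(u)-r(u).$$
The *excess* of a table is $X(H)=\sum_u\max\{\xi_u(H),0\}$. Let $\mathcal P$ be the set of tables with excess zero.

Note that $1\le|\Omega|\le n^D$ and $0\le X(H)\le D$. Every table has $\sum_u\xi_u(H)=0$, so $\mathcal P$ is exactly the set we want to count.

**Definition 3.** Given positive *row weights* $x=(x_u)_{u\in U}$ and a *penalty* $J\ge1$, the weight of a table is
$$w(H)=J^{-X(H)}\prod_u x_u^{\xi_u(H)}.$$
Let $Z(x,J)=\sum_{H\in\Omega}w(H)$ and $\pi_{x,J}(H)=w(H)/Z(x,J)$.

Every table in $\mathcal P$ has weight $1$. Hence $\pi_{x,J}(\mathcal P)=|\mathcal P|/Z(x,J)$.

Let $\theta=1+1/D$, let $\ell$ be the least integer with $\theta^\ell\ge2^{13}n^2$, and let $J^*=\theta^\ell$. Then $J^*\le2^{14}n^2$ and $\ell=O(D\log n)$.

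### 2.2 High-level Algorithm Description

The first lemma says that we can sample for any choice of row weights.

**Lemma 4.** *For all row weights $x$, all $1\le J\le J^*$ and all $0<\delta<1$, we can sample within total variation distance $\delta$ of $\pi_{x,J}$ in time $O(n^2D(D\log n+\log\delta^{-1})\log n)$.*

The second says how to improve the row weights.

**Lemma 5.** *Suppose $\pi_{x,J^*}(\xi_u>0)\ge\frac1{4n}$ for some row $u$. Then halving $x_u$ multiplies $Z(x,J^*)$ by at most $1-\frac1{16n}$.*

The algorithm starts with all row weights equal to $1$ and halves the weight of any row that is too often above its target. If $\mathcal P\neq\emptyset$, then $Z\ge1$, so this process stops. At that point $\pi_{x,J^*}(\mathcal P)\ge1/2$. We then compute $Z(x,1)$ exactly and estimate $|\mathcal P|$ by raising the penalty from $1$ to $J^*$.

## 3 A Bochner Inequality

The proof of Lemma 5 needs slightly more general weights, so we work with those throughout this section. For each row $u$, let $x_u>0$ and let $g_u:\mathbb Z\to[1,\infty)$ be non-decreasing. Define $\phi_u:\mathbb Z\to(0,\infty)$ by
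$$\phi_u(0)=1,\qquad \phi_u(j)=\phi_u(j-1)\,\frac{x_u}{g_u(j)}\quad(j\in\mathbb Z).$$
Give each $S\subseteq E$ the weight $w(S)=\prod_u\phi_u(\xi_u(S))$, and let $\pi$ be the distribution on $\Omega$ proportional to $w$. Definition 3 is the case where $g_u(j)=1$ for $j\le0$ and $g_u(j)=J$ for $j>0$.

For an edge $e$ in row $u$, write $x_e=x_u$ and $g_e(S)=g_u(\xi_u(S))$. Then
$$w(S)\,g_e(S)=w(S-e)\,x_e\qquad\text{for } e\in S.\tag{1}$$

To *resample* an edge $e$ of a table $H$ is to delete it and insert an edge $e'\in E\setminus(H-e)$ in the same column, chosen with probability proportional to $x_{e'}$. The choice $e'=e$ is allowed. For $f:\Omega\to\mathbb R$, let $\bar f(H-e)$ be the expected value of $f$ after this operation, which depends only on $H-e$. Define
$$\nabla_ef(H)=f(H)-\bar f(H-e),\qquad \mathcal Lf(H)=\sum_{e\in H}g_e(H)\,\nabla_ef(H).$$

Write $\langle h,f\rangle=\mathbb E_\pi[hf]$. For any function $k$ on sets of $D-1$ edges,
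$$\langle h,\mathcal Lf\rangle=\mathbb E_\pi\sum_{e\in H}g_e(H)\,\big(h(H)-k(H-e)\big)\,\nabla_ef(H).\tag{2}$$
Indeed, by (1), the terms involving $k$ that have a given $S=H-e$ add up to a multiple of
$$\sum_{e:\,S+e\in\Omega}x_e\big(f(S+e)-\bar f(S)\big)=0.$$
Taking $k=\bar h$ in (2) gives
$$\langle h,\mathcal Lf\rangle=\mathbb E_\pi\sum_{e\in H}g_e(H)\,\nabla_eh(H)\,\nabla_ef(H).\tag{3}$$
So $\mathcal L$ is self-adjoint and positive semidefinite. Any two tables are connected by a sequence of resamplings, so its kernel consists of the constant functions.

The next lemma is the core of the proof. The method goes back to Boudou, Caputo, Dai Pra and Posta [4], and versions of it appear in [6, 7]. The step for two edges in one column is an elementary instance of the local eigenvalue condition in [1].

**Lemma 6.** *Let $f:\Omega\to\mathbb R$. For a table $H$ and a row $u$, write*
$$\gamma_u=g_u(\xi_u(H)),\qquad \gamma_u^-=g_u(\xi_u(H)-1),\qquad \sigma_u=\sum_{e\in H\text{ in row }u}\nabla_ef(H).$$
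*Then*
$$\mathbb E_\pi(\mathcal Lf)^2\ \ge\ \langle f,\mathcal Lf\rangle+\sum_u\mathbb E_\pi\big[\gamma_u(\gamma_u-\gamma_u^-)\,\sigma_u^2\big],$$
*and every term on the right is non-negative.*

*Proof.* The last assertion follows from (3) and the monotonicity of $g_u$.

Let $e,e'$ be distinct edges of $H$, in rows $u,u'$. Then $g_{e'}(H-e)$ equals $\gamma_{u'}$ if $u\ne u'$, and equals $\gamma_u^-$ if $u=u'$. Squaring $\mathcal Lf=\sum_u\gamma_u\sigma_u$ therefore gives
$$(\mathcal Lf)^2=\sum_u\gamma_u(\gamma_u-\gamma_u^-)\sigma_u^2+\sum_{e=(u,v)\in H}\gamma_u\gamma_u^-(\nabla_ef)^2+\sum_{\substack{e,e'\in H\\ e\ne e'}}g_e(H)\,g_{e'}(H-e)\,\nabla_ef\,\nabla_{e'}f .$$
Since $\gamma_u^-\ge1$, the middle sum has expectation at least $\langle f,\mathcal Lf\rangle$, by (3). It remains to show that the last sum has non-negative expectation.

Group its terms by the set $S=H-e-e'$ and the columns $v,v'$ of $e,e'$. Applying (1) twice,
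$$w(H)\,g_e(H)\,g_{e'}(H-e)=w(S)\,x_ex_{e'}.$$
Fix one group. Let $C$ and $C'$ be the sets of edges of $E\setminus S$ in columns $v$ and $v'$. The group has one term for each $(e,e')\in C\times C'$ with $e\ne e'$. Draw such a pair with probability proportional to $x_ex_{e'}$, and set
$$F=f(S+e+e'),\qquad A=A(e)=\mathbb E[F\mid e],\qquad B=B(e')=\mathbb E[F\mid e'].$$
Given one edge of the pair, the other is distributed as in a resampling. Hence $\nabla_ef=F-B$ and $\nabla_{e'}f=F-A$, and it suffices to prove $\mathbb E[(F-A)(F-B)]\ge0$.

Adding a constant to $F$ does not change this quantity, so we may assume $\sum_{e\in C}x_eA(e)=0$. From $\mathbb E[FA]=\mathbb E[A^2]$ and $\mathbb E[FB]=\mathbb E[B^2]$ we get
$$\mathbb E[(F-A)(F-B)]=\mathbb E[(F-A-B)^2]-\mathbb E[AB].$$
Moreover, $\mathbb E[AB]$ is a positive multiple of
$$\sum_{e\ne e'}x_ex_{e'}A(e)B(e')=-\sum_{e\in C\cap C'}x_e^2A(e)B(e).$$
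If $v\ne v'$, the sum on the right is empty. If $v=v'$, then $A$ and $B$ are the same function on $C=C'$, by symmetry. In both cases $\mathbb E[AB]\le0$. ∎

Each of the two parts of the lower bound has a consequence. The second uses the duality argument familiar from proofs of the Brascamp–Lieb variance inequality [5].

**Corollary 7.**

*(i) Every non-zero eigenvalue of $\mathcal L$ is at least $1$.*

*(ii) If $g_u(0)\ge2g_u(-1)$, then $\min\{\pi(\xi_u<0),\,\pi(\xi_u>0)\}\le4\,\pi(\xi_u=0)$.*

*Proof.* (i) If $\mathcal Lf=\mu f$ with $f\neq0$ and $\mu>0$, then Lemma 6 gives $\mu^2\ge\mu$.

(ii) For any $S\subseteq E$, let $h(S)$ be the indicator of $\xi_u(S)\ge0$. Its variance under $\pi$ is
$$\nu=\pi(\xi_u<0)\,\pi(\xi_u\ge0).$$
Since $\mathcal L$ is self-adjoint with only the constants in its kernel, there is an $f$ with $\mathcal Lf=h-\mathbb E_\pi h$. Thus $\langle h,\mathcal Lf\rangle=\mathbb E_\pi(\mathcal Lf)^2=\nu$.

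The difference $h(H)-h(H-e)$ is $1$ if $e$ lies in row $u$ and $\xi_u(H)=0$, and is $0$ otherwise. So (2), with $k=h$, gives
$$\nu=\mathbb E_\pi[\mathbf 1_{\xi_u=0}\,\gamma_u\sigma_u].$$
When $\xi_u=0$, the hypothesis gives $\gamma_u^2\le2\gamma_u(\gamma_u-\gamma_u^-)$. By Cauchy–Schwarz and Lemma 6,
$$\nu^2\le\pi(\xi_u=0)\cdot2\,\mathbb E_\pi\big[\gamma_u(\gamma_u-\gamma_u^-)\sigma_u^2\big]\le2\,\pi(\xi_u=0)\,\nu .$$
Hence $\nu\le2\pi(\xi_u=0)$. One of the two factors of $\nu$ is at least $1/2$, so the other is at most $4\pi(\xi_u=0)$. ∎

## 4 The Markov Chain

Fix $x$ and $J$, and let $\pi=\pi_{x,J}$. A transition from a table $H$ is as follows.

1. Choose an edge $e=(u,v)$ of $H$ uniformly at random.
2. Resample $e$ with probability $1/2$ if $\xi_u(H)>0$, and with probability $1/(2J)$ otherwise.

We use a standard bound [8, Proposition 3]. Suppose a reversible chain with stationary distribution $\pi$ has eigenvalue $1$ with multiplicity one and all its other eigenvalues in $[0,1-\rho]$. Then, after $T$ steps from a state $H_0$, its total variation distance from $\pi$ is at most $\frac12\pi(H_0)^{-1/2}(1-\rho)^T$.

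*Proof of Lemma 4.* The transition matrix is $I-\mathcal L/(2DJ)$, so the chain is reversible with respect to $\pi$. It holds with probability at least $1/2$, so its eigenvalues are non-negative. By Corollary 7(i), we may take $\rho=1/(2DJ)$.

Start from a table $H_0$ in which each column $v$ takes $c(v)$ neighbors of largest row weight. This table maximizes $\prod_ux_u^{\xi_u(H)}$, so $w(H_0)\ge J^{-D}w(H)$ for every table $H$. Hence $\pi(H_0)\ge(nJ)^{-D}$. It therefore suffices to run the chain for
$$\big\lceil 2DJ\,(D\ln(nJ)+\ln\delta^{-1})\big\rceil=O\big(n^2D(D\log n+\log\delta^{-1})\big)$$
steps.

To implement a step, store the edges of $H$, the row degrees, and a balanced binary tree for each column $v$. The leaf for row $u$ holds $x_u$ if $(u,v)\in E\setminus H$, and $0$ otherwise. Each internal node holds the sum of its children. A step then takes time $O(\log n)$. Finding $H_0$ and building the trees takes time $O(n\log n+nD)$. ∎

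## 5 Finding the Row Weights

### 5.1 One Halving

*Proof of Lemma 5.* Let $\pi=\pi_{x,J^*}$ and $t=\sqrt{J^*/2}\ge64n$. Put
$$a=\mathbb E_\pi[2^{-\xi_u}\mathbf 1_{\xi_u<0}],\qquad b=\pi(\xi_u>0).$$
We apply Corollary 7(ii) to an auxiliary distribution $\pi'$, obtained by changing the data of row $u$ alone to
$$x_u'=\frac{x_u}2,\qquad g_u'(j)=\begin{cases}1& j<0,\\ t& j=0,1,\\ t^2& j\ge2.\end{cases}$$
The function $g'_u$ is non-decreasing and $g'_u(0)\ge2g'_u(-1)$. Since $J^*=2t^2$, the change multiplies $\phi_u(j)$ by $t\,2^{-j}$ for $j<0$, by $1$ for $j=0$, and by $t$ for $j>0$.

Under $\pi'$, the events $\xi_u<0$, $\xi_u=0$ and $\xi_u>0$ therefore have probabilities proportional to $ta$, $\pi(\xi_u=0)$ and $tb$. Corollary 7(ii) gives
$$\min\{a,b\}\le\frac4t\le\frac1{16n}.$$
By hypothesis $b\ge\frac1{4n}$, so $a\le\frac1{16n}$. Halving $x_u$ multiplies $Z(x,J^*)$ by
$$\mathbb E_\pi[2^{-\xi_u}]\le a+(1-b)+\frac b2\le1-\frac1{16n}.\qquad∎$$

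### 5.2 Total Number of Rounds

Let $R=\lfloor16nD\ln n\rfloor+1$ and $s=\lceil64n\ln(12nR)\rceil$. The following rule is analogous to raising the price of an overdemanded item in the auction algorithm for assignments [2].

**Procedure HALVE.** Set $x_u=1$ for every row $u$. Perform the following round at most $R$ times, and then return $x$.

- Draw $s$ independent samples from $\pi_{x,J^*}$.
- Call a row $u$ *overfull* if $\xi_u>0$ in at least $3s/(8n)$ of the samples.
- If no row is overfull, stop. Otherwise halve $x_u$ for one overfull row $u$.

**Lemma 8.** *Suppose $\mathcal P\ne\emptyset$ and the samples are exact. With probability at least $11/12$, HALVE returns $x$ with $\pi_{x,J^*}(\mathcal P)\ge1/2$.*

*Proof.* In a given round, let $p_u=\pi_{x,J^*}(\xi_u>0)$. Call the verdict on $u$ wrong if $u$ is overfull with $p_u<\frac1{4n}$, or is not overfull with $p_u>\frac1{2n}$. By the Chernoff bounds, this has probability at most $\exp(-s/(64n))\le1/(12nR)$. So with probability at least $11/12$ no verdict in any round is wrong. Assume this event.

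Initially $Z(x,J^*)\le|\Omega|\le n^D$. By Lemma 5, $R$ halvings would give
$$Z(x,J^*)\le n^D\exp(-R/(16n))<1,$$
contradicting $Z(x,J^*)\ge|\mathcal P|\ge1$. The procedure therefore stops in a round with no overfull row, and in that round every $p_u\le\frac1{2n}$. A table outside $\mathcal P$ has $\xi_u>0$ for some $u$, so a union bound finishes the proof. ∎

## 6 Counting by Sampling

Fix the row weights $x$, and write $Z_i=Z(x,\theta^i)$ and $\pi_i=\pi_{x,\theta^i}$. With penalty $1$ the columns are independent, so
$$Z_0=\prod_ux_u^{-r(u)}\ \prod_v\ [z^{c(v)}]\prod_{u:\,(u,v)\in E}(1+x_uz),$$
where $[z^k]$ extracts the coefficient of $z^k$. Truncating the product for column $v$ at degree $c(v)$, we compute $Z_0$ in time $O(nD)$.

Draw independent samples $H_i\sim\pi_i$ for $0\le i\le\ell$, and set
$$Y=Z_0\cdot\mathbf 1_{H_\ell\in\mathcal P}\cdot\prod_{i=0}^{\ell-1}\theta^{-X(H_i)}.$$
This is the usual annealing estimator. As in [6, Lemma 7], we bound the second moment of the whole product at once.

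**Lemma 9.** *We have $\mathbb EY=|\mathcal P|$. If $\pi_\ell(\mathcal P)\ge1/2$, then $\mathbb EY^2\le6|\mathcal P|^2$.*

*Proof.* By Definition 3,
$$\mathbb E_{\pi_i}\theta^{-X}=\frac{Z_{i+1}}{Z_i},\qquad \mathbb E_{\pi_i}\theta^{-2X}=\frac{Z_{i+2}}{Z_i}.$$
Hence $\mathbb EY=Z_\ell\,\pi_\ell(\mathcal P)=|\mathcal P|$. The second moment also telescopes:
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\frac1{\pi_\ell(\mathcal P)}\prod_{i=0}^{\ell-1}\frac{Z_iZ_{i+2}}{Z_{i+1}^2}=\frac1{\pi_\ell(\mathcal P)}\cdot\frac{Z_0}{Z_1}\cdot\frac{Z_{\ell+1}}{Z_\ell}.$$
Since $0\le X\le D$, we have $Z_0/Z_1\le\theta^D\le3$ and $Z_{\ell+1}\le Z_\ell$. ∎

## 7 Proof of Theorem 1

Run HALVE, and then output the average of $K=\lceil60/\varepsilon^2\rceil$ independent copies of $Y$. This uses at most
$$N=Rs+K(\ell+1)$$
samples. Generate each by Lemma 4, with $\delta=1/(12N)$ and fresh randomness.

If $\mathcal P=\emptyset$, the output is always $0$, which is correct. Otherwise there are three sources of error.

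- The samples can be coupled, one at a time, with exact samples. They all agree except with probability $N\delta=1/12$.
- With exact samples, HALVE fails to achieve $\pi_\ell(\mathcal P)\ge1/2$ with probability at most $1/12$, by Lemma 8.
- If HALVE succeeds, then by Lemma 9 and Chebyshev's inequality the average misses $(1\pm\varepsilon)|\mathcal P|$ with probability at most $5/(K\varepsilon^2)\le1/12$.

So the output is accurate with probability at least $3/4$. The median of $O(\log(1/\eta))$ independent runs is accurate with probability at least $1-\eta$.

For the running time, let $L=\log(nm/\varepsilon)$. Since $D\le nm$, we have $R=O(nDL)$, $s=O(nL)$ and $\ell=O(DL)$. Thus
$$N=O\big(D(n^2+\varepsilon^{-2})L^2\big)\qquad\text{and}\qquad\log\delta^{-1}=O(L).$$
By Lemma 4, each sample costs $O(n^2D^2L^2)$, which dominates the cost of processing it and of computing $Z_0$. Including the time to read the input, the total is
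$$O\big(nm+n^2D^3(n^2+\varepsilon^{-2})\,L^4\log(1/\eta)\big).$$
Since $n\le m$, this is $O((nm)^2D^3L^4\varepsilon^{-2}\log(1/\eta))$. ∎

## 8 Conclusions

Both the mixing bound and the progress of the halving rule follow from Lemma 6. The same row weights also serve for sampling: $\pi_{x,J^*}$ is uniform on $\mathcal P$, and after a successful run of HALVE it gives $\mathcal P$ probability at least $1/2$.

For constant $\varepsilon$, the running time is dominated by HALVE, which changes one row per round and restarts the chain for every sample. It would be interesting to know whether halving all overfull rows at once reduces the number of rounds while keeping the analysis as short.
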